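# Surprisal and Memorization in Stochastic Convex Optimization: Applications to Short Examples and Long Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Attias, Dziugaite, Haghifam, Livni and Roy showed that stochastic convex optimization (SCO) can force memorization. An adversary identifies $\Omega(1/\epsilon^2)$ training examples of every learner with excess risk $\epsilon$, or $\Omega(1/\epsilon)$ under strong convexity. Each of their $n$ examples has at least order $n^2\log n$ bits. We determine how far this requirement on the data can be relaxed.

Fix any reference model $\pi$, and let the *surprisal* of an example $z\sim\mathcal D$ be $\log_+(\mathcal D(z)/\pi(z))$. For every law of the surprisal, we give a formula for the number of examples that a convex problem can force a learner to memorize. The formula is tight up to constant factors in that number and in $\epsilon$, and the dimension does not appear in it. The upper bound is attained by a single learner, which is accurate on all distributions and memorizes only highly surprising examples. As applications, we find the shortest examples that can force memorization, and we derive a scaling law for long-tailed data with a transition at tail exponent $1/2$.

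## 1 Introduction

Learning theory offers two explanations of why accurate models memorize their training data. The first points to the data: natural distributions have long tails, and rare examples must be fitted individually [Fel20, BBFST21]. The second points to the dimension: an accurate high-dimensional estimate must correlate with the examples that produced it [BUV14, DSSUV15].

Attias et al. [ADHLR24] developed the second explanation for *stochastic convex optimization*. Here a learner receives $n$ independent examples from an unknown distribution $\mathcal D$ and must minimize a convex population risk to within $\epsilon$. The sample complexity is of order $N=1/\epsilon^2$ for Lipschitz losses and $N=1/\epsilon$ for strongly convex losses. They construct problems on which every accurate learner lets an adversary identify $\Omega(N)$ training examples, with almost no false accusations. The count cannot be raised, since a learner may discard all but $O(N)$ examples.

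One of their aims was to separate the number of memorized examples from the number of bits in each example. Their construction settles the first quantity when the second is very large. This leaves open what happens for short examples. It also leaves open what happens when an existing model describes most of the population reasonably well, and only a tail is new. We therefore ask:

> *How many examples must an accurate learner memorize, and which ones, given how surprising the examples are?*

### 1.1 Contributions

**Key result: a surprisal–memorization tradeoff.** Let $\pi$ be a distribution known to the learner and put $s(z)=\log_+(\mathcal D(z)/\pi(z))$. Let $\xi\le1/n$ be the adversary's permitted probability of a false accusation, and put $s_\star=(n/N)^2\log(n/\xi)$. We show that, up to constants, the memorization of $M$ examples can be forced exactly when

$$
\mathbb E\sqrt{\min\left\{\frac{s(Z)}{s_\star},\ \frac NM\right\}}\ \gtrsim\ 1 .
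$$

- *Lower bound.* For every law of $s(Z)$ above this threshold, there is a problem on which every accurate learner memorizes $M$ examples.
- *Upper bound.* Every problem has a learner that is accurate on all distributions and memorizes fewer than $M$ examples whenever $\mathcal D$ is below the threshold. Each example it memorizes has surprisal $\Omega(s_\star N/M)$. The learner is told neither $M$ nor the surprisals.

**Short Examples.** The bounds of [ADHLR24] hold with examples of $O(s_\star)$ bits, which is $O(\log(n/\xi))$ at the optimal sample size. If the examples are shorter by a constant factor, no example needs to be memorized, in any dimension.

**Long Tails.** A surprising subpopulation of mass $\tau$ costs $\Theta(\tau^2N)$ memorized examples. A power-law tail with exponent $a<1/2$ costs $\Theta\big(N(N/n)^{4a/(1-2a)}\big)$. For $a>1/2$, a constant factor more data removes memorization entirely.

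### 1.2 Organization

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 states the two theorems, and Section 5 derives their consequences. Sections 6 and 7 present the hard problem and the learner. The remaining proofs are in the appendices.

## 2 Related Work

**Memorization.** Voitovych et al. [VHADLR25] reduced the dimension needed in [ADHLR24] to about $n^2\epsilon^2$, where differential privacy takes over. They also treated $\ell_p$ geometries, using sparse examples that are much shorter than the dimension. In the Euclidean case their result is a dichotomy between privacy and recall of order $N$. Our formula gives the counts between these extremes.

Feldman, Kornowski and Lyu [FKL25] and Feldman, Lyu and Talwar [FLT26] prove tradeoffs between sample size and the total information memorized. Those bounds measure bits rather than identifiable examples. The relation between identifying and reconstructing examples is studied in [KMNS25, LD26].

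**Private Optimization over a Finite Universe.** The closest upper bound is due to Ghazi et al. [GKKMMZ24]. Building on [HR10, Ull15], they showed that multiplicative weights tolerates high-dimensional Gaussian noise. They obtain dimension-free private empirical risk bounds in terms of $\log|\mathcal Z|$. Up to logarithms, this gives an empirical-risk analogue of Corollary 5.1(a). Starting multiplicative weights from a public distribution appears in [LVSUW21].

We use both ideas, along with Ullman's device of taking gradients at the minimizer for a synthetic distribution. These algorithms protect every example, so they lose accuracy once memorization is necessary. The main new step here is to find the unpredictable examples during the run and release an optimally small random part of them.

**Other Tools.** Our potential function comes from parameter-free online learning [CFH09, KvE15], where regret bounds involving the mean square root of a log-density ratio are known [NBCOR21]. We also use sleeping experts [FSSW97], iterative localization [FKT20, AFKT21], and a union bound over data-dependent choices as in [DFHPRR15]. The hard problem is a weighted direct sum of fingerprinting problems, in the spirit of the composition in [BUV14]. Its adversary is the correlation test of [DSSUV15, ADHLR24], applied within each summand.

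## 3 Preliminaries

**Notation.** Logarithms are natural unless a base is shown, and $\log_+=\max\{\log,0\}$. For a signed measure $a$ and a function $\phi$ on a finite set, $a\phi=\sum_za(z)\phi(z)$.

### 3.1 Stochastic Convex Optimization

A problem consists of a finite data space $\mathcal Z$, a closed convex subset $\Theta$ of the Euclidean unit ball in $\mathbb R^d$, and a loss

$$
f(\theta,z)=f_0(\theta,z)+\tfrac\kappa2\|\theta\|^2,
$$

where $f_0(\cdot,z)$ is convex and $1$-Lipschitz. For $\epsilon\in(0,1]$ we treat two classes together:

1. *Convex–Lipschitz–bounded (CLB):* $\kappa=0$ and $N=1/\epsilon^2$.
2. *Strongly convex and Lipschitz (CSL):* $\kappa=1$ and $N=1/\epsilon$.

No constant below depends on $d$ or $|\mathcal Z|$. Write $F(\theta)=\mathbb E_{Z\sim\mathcal D}f(\theta,Z)$.

**Definition 3.1.** An *$\epsilon$-learner* maps $(Z_1,\dots,Z_n)\sim\mathcal D^{\otimes n}$ to a random $\hat\theta\in\Theta$ such that $\mathbb EF(\hat\theta)-\min_\Theta F\le\epsilon$ for every $\mathcal D$.

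### 3.2 Measure of Memorization

We use the recall game of [ADHLR24].

**Definition 3.2.** An adversary is a map $\mathcal Q(\theta,z,\mathcal D)\in\{0,1\}$, and it *accuses* $z$ if $\mathcal Q(\hat\theta,z,\mathcal D)=1$. It is *$\xi$-sound* if the probability that it accuses any of $n$ fresh examples from $\mathcal D$ is at most $\xi$. Its *recall* is $\mathrm{Rec}=\sum_{i\le n}\mathcal Q(\hat\theta,Z_i,\mathcal D)$.

### 3.3 Surprisal

**Definition 3.3.** Let $\pi$ be a distribution with full support on $\mathcal Z$. The *surprisal* of $z$ is $s(z)=\log_+(\mathcal D(z)/\pi(z))$. The *profile* of $\mathcal D$ is the law of $s(Z)$ for $Z\sim\mathcal D$.

The surprisal is the excess length of $z$ when it is encoded using $\pi$ in place of $\mathcal D$. It is at most the full code length $\log(1/\pi(z))$, and its mean is at most $\mathrm{KL}(\mathcal D\|\pi)+1$.

Throughout, $n\ge3$, $\Lambda=\log(n/\xi)\geq 1$, and $s_\star=(n/N)^2\Lambda$. For a distribution $\nu$ on $[0,\infty)$ and $M\ge1$, define

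$$
\Psi_\nu(M)=\mathbb E_{s\sim\nu}\sqrt{\min\Big\{\frac s{s_\star},\frac NM\Big\}}
=\frac Nn\,\mathbb E_{s\sim\nu}\min\Big\{\sqrt{\frac s\Lambda},\ \frac n{\sqrt{NM}}\Big\}.
$$

We write $\Psi_{\mathcal D}$ when $\nu$ is the profile of $\mathcal D$.

## 4 Main Results

Both theorems hold for CLB and for CSL, with universal constants $0<c<1<C$.

### 4.1 When Memorization Is Necessary

**Theorem 4.1 (Lower bound for every profile).** Let $n\ge N$, $\xi\in(0,1]$ and $M\ge1$, and let $\nu$ satisfy $\Psi_\nu(M)\ge C$. There are a problem, a reference $\pi$ and an adversary with the following property. For every $\epsilon$-learner there is a distribution $\mathcal D$, with profile stochastically dominated by $\nu$, on which the adversary is $\xi$-sound and

$$
\mathbb P(\mathrm{Rec}\ge M)\ge0.9 .
$$

The proof only needs excess risk at most $100\epsilon$ with probability $0.99$. It therefore also covers the high-probability learners of [ADHLR24].

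### 4.2 Matching Upper Bound

**Theorem 4.2 (One learner for all profiles).** Let $n\ge CN$ and $\xi\le1/n$. For every problem and every reference $\pi$ there is an $\epsilon$-learner with the following property. Let $\mathcal D$ and $M\ge1$ satisfy $\Psi_{\mathcal D}(M)\le c$, and let the adversary be $\xi$-sound. Then, with probability $1-O(n^{-1/4}\log^2n)$:

1. $\mathrm{Rec}<M$;
2. every accused training example has $s(Z_i)\ge s_\star N/(400M)$.

Replacing $(N,M)$ by $(AN,M/A)$ multiplies $\Psi_\nu(M)$ by $A$. The gap between the two theorems is therefore a constant factor in $\epsilon$ and in $M$.

**Remark 4.3 (Scope).** The match is in the worst case over problems and distributions with a given bound on the profile. A lower bound for each individual $\mathcal D$ is impossible, as Theorem 4.2 shows when its reference is taken close to $\mathcal D$. The learner stores a weight for every point of $\mathcal Z$, so we make no claim of efficiency. Its guarantee concerns the recall game, and we do not claim that it has small mutual information.

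## 5 Implications

### 5.1 The Shortest Examples That Force Memorization

**Corollary 5.1.** Let $n\ge CN$, $N\ge C^2$ and $\xi\le1/n$.

(a) Every problem with $\log|\mathcal Z|\le c^2s_\star$ has an $\epsilon$-learner such that, for every $\mathcal D$ and every $\xi$-sound adversary, $\mathrm{Rec}=0$ with probability $1-O(n^{-1/4}\log^2 n)$.

(b) Some problem with $\log|\mathcal Z|=O(s_\star)$ forces recall $N/C^2$, in the sense of Theorem 4.1.

*Proof.* For (a), take $\pi$ uniform and $M=1$. For (b), take $M=N/C^2$ and let $\nu$ be the point mass at $C^2s_\star$. The construction of Section 6 then has $|\mathcal Z|\le1+n2^{C^2s_\star}$, and $s_\star\ge\log n$. ∎

### 5.2 A Scaling Law for Long Tails

Suppose that all but a fraction $\tau$ of the population has surprisal at most $c^2s_\star/4$. Then $\Psi_{\mathcal D}(M)\le c/2+\tau\sqrt{N/M}$, so recall $O(\tau^2N)$ suffices, however surprising the tail is. This is tight: apply Theorem 4.1 to a profile with mass $\tau$ at $s_\star N$ and the rest at zero. Thus, of about $\tau n$ tail examples in the sample, $\Theta(\tau^2N)$ must be memorized, provided that $\tau^2N$ exceeds a constant.

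A continuous tail makes the count decrease with $n$.

**Corollary 5.2.** Let $\xi\le1/n$, and let $\nu$ have $\mathbb P(s>\Lambda x)=x^{-a}$ for $x\ge1$. Let $n\ge C_aN$, where $C_a$ and $c_a$ denote constants depending on $a>0$. Consider distributions with profile dominated by $\nu$.

(a) If $a>1/2$, the learner of Theorem 4.2 has recall zero with high probability.

(b) If $a<1/2$, put $M_a=N(N/n)^{4a/(1-2a)}$. That learner has recall at most $C_aM_a$ with high probability, and recall $c_aM_a$ can be forced whenever $c_aM_a\ge1$.

*Proof.* For $t=n/\sqrt{NM}\ge1$ we have $\Psi_\nu(M)=\frac Nn\big(1+\int_1^ty^{-2a}\,dy\big)$. This is $O_a(N/n)$ in case (a). In case (b) it is $\Theta_a\big((M_a/M)^{(1-2a)/2}\big)$. Apply the two theorems. ∎

For $1/2<a\le1$ the mean of $\nu$ is infinite. Memorization is then avoidable on a class whose KL divergence from $\pi$ has no uniform bound.

### 5.3 Conditional Mutual Information

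Let $\tilde Z$ be a $2\times n$ array of independent examples. Let a uniform $U\in\{0,1\}^n$ choose one training example from each column. The conditional mutual information studied in [ADHLR24] is $\mathrm{CMI}=I(\hat\theta;U\mid\tilde Z)$.

**Corollary 5.3.** In Theorem 4.1 with $\xi\le0.4$, we have $\mathrm{CMI}\ge(M/2-1)\log2$. In particular, for small $\epsilon$ and $n=\Theta(N)$, examples of $O(\log n)$ bits force $\mathrm{CMI}=\Omega(N)$.

*Proof.* With probability at least $1/2$, the adversary accuses at least $M$ chosen entries and no unchosen entry. If $U$ is replaced by an independent copy while $\hat\theta$ is kept, this event has probability at most $2^{-M}$. Apply data processing for KL divergence to its indicator. The last claim uses the profile from Corollary 5.1(b). ∎

## 6 Overview of the Lower Bound

### 6.1 Construction of a Hard Problem

Put $K=1000$. The problem has finitely many blocks. Block $j$ has mass $w_j=n_j/n$, where $n_j\ge1$, and dimension $d_j=\lfloor K^2n_j^2\Lambda\rfloor$. An example is either a pair $(j,x)$ with $x\in\{\pm1\}^{d_j}$, or a symbol $\perp$ that carries the remaining mass, if any.

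The domain is the unit ball of $\bigoplus_j\mathbb R^{d_j}$, and

$$
f_0(\theta,(j,x))=-\langle\theta_j,x\rangle/\sqrt{d_j},\qquad f_0(\theta,\perp)=0 .
$$

For vectors $p_j\in[-1,1]^{d_j}$, the distribution $\mathcal D_p$ picks block $j$ with probability $w_j$. It then draws $x$ with independent coordinates and mean $p_j$. The reference is $\pi=\mathcal D_0$. Thus $F(\theta)=-\langle\theta,\mu\rangle+\frac\kappa2\|\theta\|^2$, where $\mu_j=w_jp_j/\sqrt{d_j}$.

Let $e_j=\hat\theta_j/\|\hat\theta_j\|$, with $e_j=0$ if $\hat\theta_j=0$. The adversary never accuses $\perp$, and it accuses $(j,x)$ when

$$
\langle e_j,x-p_j\rangle>\sqrt{2\Lambda}.
$$

By Hoeffding's inequality, a fresh example is accused with probability at most $e^{-\Lambda}=\xi/n$. The adversary is therefore $\xi$-sound.

Write $W=(\sum_jw_j^2)^{1/2}$ and $w_{\max}=\max_jw_j$.

**Lemma 6.1.** If $n\ge N$ and $\Psi_\nu(M)\ge4K^3$, the blocks can be chosen so that every $\mathcal D_p$ has profile dominated by $\nu$, and

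$$
W\ge K/\sqrt N,\qquad w_{\max}\le1/(K\sqrt{NM}).
$$

### 6.2 Properties of Learners

A block with no accused training example contributes little to the correlation between $\hat\theta$ and $\mu$.

**Lemma 6.2.** Draw the coordinates of $p$ independently and uniformly from $[-1,1]$. For every learner there is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E^2\le14W^2/K^2$ such that

$$
\langle\hat\theta,\mu\rangle\le\|\hat\theta\|\big(w_{\max}\sqrt{\mathrm{Rec}}+\mathcal E\big).
$$

Accuracy forces $\langle\hat\theta,\mu\rangle\gtrsim W\|\hat\theta\|$, and hence $\mathrm{Rec}\gtrsim W^2/w_{\max}^2$. Appendix B gives the details.

## 7 Overview of the Upper Bound

The learner replaces its sample by a synthetic distribution, which starts at $\pi$ and is corrected using noisy gradient averages. Each point of $\mathcal Z$ accumulates a score that records how poorly the synthetic distribution has represented it. A point whose score crosses a threshold is *retired*. Each retired training example is used directly with probability $1/t$, and with $t$ times its usual weight. Only these examples are exposed.

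### 7.1 Fitting One Batch

Let $h$ be a $\lambda$-strongly convex quadratic. For a nonnegative measure $a$ on $\mathcal Z$, define

$$
\theta(a)=\arg\min_{\theta\in\Theta}\Big\{h(\theta)+\sum_za(z)f_0(\theta,z)\Big\}.
$$

Lemma A.1 supplies subgradients $\phi_a(z)$, of norm at most one, such that

$$
\lambda\|\theta(a)-\theta(b)\|\le\|(a-b)\phi_a\|\quad\text{for every nonnegative }b. \tag{1}
$$

Consider a batch $Z_1,\dots,Z_m$ with empirical distribution $\hat P$, and a *level* $t\ge2$. Set

$$
\rho=\frac\Lambda{200},\qquad T=\lceil2m^2\rho\rceil,\qquad\sigma^2=\frac{2T}{m^2\rho}\ge4,\qquad v=4\sigma^2,\qquad V=Tv .
$$

Let $\gamma$ be the law of $|g|/\sqrt{2V}$ for a standard normal $g$, and define

$$
\omega_k(r)=\int e^{\eta r-\eta^2v(k-1)-8\eta^2}\sinh(4\eta)\,\gamma(d\eta)>0 .
$$

**Procedure $\mathsf{Fit}(h,t)$.** Draw independent coins $B_i\sim\mathrm{Ber}(1/t)$ and set $R_1\equiv0$. For each $k$, write

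$$
A_k=\{z:R_k(z)<t\sqrt{8V\rho}\},\qquad J_k=\{i:Z_i\notin A_k,\ B_i=1\}.
$$

For $k=1,\dots,T$:

1. Let $q_k(z)\propto\pi(z)\,\omega_k(R_k(z))\,\mathbf 1_{A_k}(z)$. If $A_k$ is empty, let $q_k=\pi$.
2. Let $a_k=(1-t|J_k|/m)_+\,q_k+\frac tm\sum_{i\in J_k}\delta_{Z_i}$, and put $\phi_k=\phi_{a_k}$.
3. Let $\psi_k(z)=(\phi_k(z)-q_k\phi_k)\mathbf 1_{A_k}(z)$ and $\Delta_k=\hat P\psi_k$.
4. Draw $y_k\sim\mathcal N(\Delta_k,\sigma^2I)$ and set $R_{k+1}(z)=R_k(z)+\langle y_k,\psi_k(z)\rangle$.

The result is $u=\frac1T\sum_k\theta(a_k)$, and the *exposed set* is $J=J_{T+1}$.

Scores are frozen outside $A_k$, so the sets $A_k$ decrease. Define the normalized score $X(z)=R_{T+1}(z)_+/\sqrt{8V}$. A point is retired at the end exactly when $X(z)\ge t\sqrt\rho$.

### 7.2 Properties of the Procedure

The same truncated sum of scores controls both the error and the number of exposed examples.

**Lemma 7.1.** Fix $h$ and the batch, and put $H=\sum_i\big(1+\mathbb E\min\{X(Z_i)/\sqrt\rho,\ t\}\big)$. Then

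$$
\mathbb E\|u-\theta(\hat P)\|^2\le\frac{200H}{\lambda^2m^2},\qquad\mathbb E|J|\le\frac H{t^2}.
$$

In the next two lemmas the batch is drawn from $\mathcal D^{\otimes m}$, independently of $h$.

**Lemma 7.2.** Run $\mathsf{Fit}$ with $B_i$ set to $0$. Let $O$ be a function of $y_1,\dots,y_T$ and of variables jointly independent of $Z_i$ and this run's Gaussian noise. Both $u$ and $X$ have this form. Let $O'$ be obtained by replacing $Z_i$ with an independent copy. For every $G\ge0$ and $\alpha>1$,

$$
\mathbb E\,G(O,Z_i)\le e^{(\alpha-1)\rho}\Big(\mathbb E\,G(O',Z_i)^{\alpha/(\alpha-1)}\Big)^{1-1/\alpha}.
$$

Although the procedure never sees $s$, only surprising examples can obtain large scores.

**Lemma 7.3.** For every $i$, the variable $Y_i=X(Z_i)^2-s(Z_i)$ satisfies $\mathbb Ee^{Y_i/2}\le2e^\rho$.

### 7.3 The Learner

Let $\ell=\lfloor\log_2n\rfloor$. Take disjoint batches of sizes $m_j=\lfloor n/2^j\rfloor\ge n/2^{j+1}$ for $j=1,\dots,\ell$. Put $\lambda_1=\epsilon/4$ for CLB and $\lambda_1=1$ for CSL, and set

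$$
\lambda_j=8^{j-1}\lambda_1,\qquad\beta_j=c_0\,2^{-j/4}\,n^2/N,\qquad c_0=2^{-11}.
$$

Start from any $u_0\in\Theta$. For $j=1,\dots,\ell$:

1. Let $h_j(\theta)=\frac\kappa2\|\theta\|^2+\frac{\lambda_j}2\|\theta-u_{j-1}\|^2$. For CSL, omit the second term when $j=1$. Let $\bar\theta_j$ be the exact minimizer $\theta(\hat P)$ for $h_j$ and batch $j$.
2. For each $t\in\{2,4,\dots,2^{\ell+1}\}$, make $\ell$ independent runs of $\mathsf{Fit}(h_j,t)$ on batch $j$.
3. Call a run *admissible* if $\|u-\bar\theta_j\|^2\le\beta_j/(\lambda_jm_j)^2$ and $|J|\le\beta_j/t^2$.
4. Let $u_j$ be the result of the first admissible run of largest level. If there is none, let $u_j=\bar\theta_j$.

The output is $\hat\theta=u_\ell$.

The selection uses the data without any noise, which is what guarantees accuracy on every distribution. It chooses among only $O(\log^2n)$ runs per batch. Appendix C shows that so small a choice does not help a sound adversary to accuse an unexposed example.

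## A Technical Lemmas

**Lemma A.1.** For each nonnegative measure $a$ there is a map $\phi_a$ from $\mathcal Z$ to the unit ball that satisfies (1).

*Proof.* Extend each $f_0(\cdot,z)$ to a convex $1$-Lipschitz function on $\mathbb R^d$. By optimality and the subdifferential sum rule, there are $\phi_a(z)\in\partial f_0(\theta(a),z)$ with

$$
\langle\nabla h(\theta(a))+a\phi_a,\ \theta-\theta(a)\rangle\ge0\quad\text{for all }\theta\in\Theta .
$$

Taking the tuple of least norm makes the choice measurable. Put $x=\theta(b)-\theta(a)$. Add this inequality at $\theta=\theta(b)$ to the corresponding one for $b$ at $\theta=\theta(a)$. Strong convexity gives

$$
\lambda\|x\|^2\le\langle(a-b)\phi_a,x\rangle+\langle b(\phi_a-\phi_b),x\rangle .
$$

The last term is nonpositive by monotonicity of subgradients. Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2 (Gaussian composition [BS16]).** Let $P$ and $P'$ be laws of $(y_1,\dots,y_T)$. Suppose that, given any history, $y_k$ is Gaussian with covariance $\sigma^2I$ under both laws, and the two means are within distance $\delta$. Then for $\alpha>1$,

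$$
\mathbb E_{P'}(dP/dP')^\alpha\le\exp\big(\alpha(\alpha-1)T\delta^2/(2\sigma^2)\big).
$$

**Lemma A.3 (Chernoff bound).** If $S$ is a sum of independent variables in $[0,b]$ and $x\ge6\,\mathbb ES$, then $\mathbb P(S\ge x)\le2^{-x/b}$.

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 6.1

Let $t=n/\sqrt{NM}$ and $g=\frac1K\min\{\sqrt{s/\Lambda},t\}$, where $s\sim\nu$. Then $\mathbb Eg=n\Psi_\nu(M)/(KN)$. For each integer $l\ge0$, put $\tau_l=\mathbb P(2^l\le g<2^{l+1})$ and create $\lfloor n\tau_l/2^l\rfloor$ blocks with $n_j=2^l$.

Only values with $2^l\le t/K$ occur. This gives the bound on $w_{\max}$.

The blocks created for $l$ have total mass at most $\tau_l$. Their examples have surprisal at most $d_j\log2\le K^24^l\Lambda$. On the event defining $\tau_l$ we have $s\ge K^24^l\Lambda$. Since $\perp$ has surprisal zero, the profile of $\mathcal D_p$ is dominated by $\nu$.

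Rounding loses at most one block for each $l$, and $\sum_l\tau_l2^l\ge(\mathbb Eg-1)/2$. Hence

$$
W^2\ge\frac{\mathbb Eg-1}{2n}-\frac{2t^2}{K^2n^2}
=\frac{\Psi_\nu(M)}{2KN}-\frac1{2n}-\frac2{K^2NM}\ge\frac{2K^2-1}N\ge\frac{K^2}N .\qquad∎
$$

### B.2 Proof of Lemma 6.2

Let $x_1,\dots,x_{k_j}$ be the training vectors in block $j$. Given the sample, the coordinates of $p_j$ are independent, and Laplace's rule of succession gives their mean as $\bar p_j=\sum_ix_i/(k_j+2)$. Rearranging,

$$
2p_j=\sum_{i\le k_j}(x_i-p_j)+(k_j+2)(p_j-\bar p_j).
$$

If no training example in block $j$ is accused, taking the inner product with $e_j$ yields

$$
\frac{\langle e_j,p_j\rangle}{\sqrt{d_j}}\le\delta_j:=\frac{k_j\sqrt{2\Lambda}+(k_j+2)\,|\langle e_j,p_j-\bar p_j\rangle|}{2\sqrt{d_j}} .
$$

There are at most $\mathrm{Rec}$ other blocks, and on those the left side is at most $1$. Now

$$
\langle\hat\theta,\mu\rangle=\sum_j\|\hat\theta_j\|\,w_j\,\frac{\langle e_j,p_j\rangle}{\sqrt{d_j}},
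$$

so Cauchy–Schwarz gives the claimed inequality with $\mathcal E^2=\sum_jw_j^2\delta_j^2$.

Given the sample, $\hat\theta$ is independent of $p$. The conditional second moment of $\langle e_j,p_j-\bar p_j\rangle$ is therefore at most $1$. The count $k_j$ is binomial with mean $n_j\ge1$, so $\mathbb Ek_j^2\le2n_j^2$ and $\mathbb E(k_j+2)^2\le10n_j^2$. Since $d_j\ge K^2n_j^2\Lambda/2$ and $\Lambda\ge1$,

$$
\mathbb E\delta_j^2\le\frac{(8\Lambda+20)n_j^2}{4d_j}\le\frac{14}{K^2}.\qquad∎
$$

### B.3 Proof of Theorem 4.1

Take $C\ge4K^3$, use the blocks of Lemma 6.1, and draw $p$ uniformly. Each of the following events has probability at least $0.99$.

- $\|\mu\|\ge W/2$. Indeed, $\|\mu\|^2$ has mean $W^2/3$ and variance at most $\sum_jw_j^4/d_j\le2W^4/K^2$, so Chebyshev's inequality applies.
- $\mathcal E\le W/8$, by Lemma 6.2 and Markov's inequality.
- The excess risk is at most $100\epsilon$, by Markov's inequality.

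Assume that all three hold. For CLB the excess risk is $\|\mu\|-\langle\hat\theta,\mu\rangle$, and $100\epsilon\le W/8$. Thus $\langle\hat\theta,\mu\rangle\ge3W/8$, while $\|\hat\theta\|\le1$.

For CSL the excess risk is $\frac12\|\hat\theta-\mu\|^2$, so $\|\hat\theta-\mu\|\le\sqrt{200/N}\le W/8$. Thus $\|\hat\theta\|\ge3W/8$ and $\langle\hat\theta,\mu\rangle\ge\|\hat\theta\|(\|\hat\theta\|-W/8)$.

In both cases $\hat\theta\ne0$ and $\langle\hat\theta,\mu\rangle\ge\|\hat\theta\|W/4$. Lemmas 6.1 and 6.2 give

$$
\mathrm{Rec}\ge\frac{W^2}{64w_{\max}^2}\ge\frac{K^4M}{64}\ge M .
$$

This has probability at least $0.97$ on average over $p$, and hence for some fixed $p$. Soundness was shown in Section 6.1. ∎

## C Proofs for the Upper Bound

In a run of $\mathsf{Fit}$, let $\tau_i$ be the first $k\le T+1$ with $Z_i\notin A_k$, or $\infty$ if there is none. The coin $B_i$ is first used in round $\tau_i$, after $R_{\tau_i}$ has been computed. Changing $B_i$ therefore changes neither $\tau_i$ nor any $R_k$ with $k\le\tau_i$. Since the score of $Z_i$ is frozen from then on, it does not change $X(Z_i)$ either.

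### C.1 Proof of Lemma 7.1

**Exposed examples.** We have $t\,\mathbf 1[\tau_i<\infty]\le\min\{X(Z_i)/\sqrt\rho,t\}$, so $t\sum_i\mathbb P(\tau_i<\infty)\le H$. Since $B_i$ is independent of $\tau_i$, this gives $\mathbb E|J|\le H/t^2$.

**Subsampling error.** Define the nonnegative measure $b_k=\hat P\mathbf 1_{A_k}+\frac tm\sum_{i\in J_k}\delta_{Z_i}$, where the first term is the restriction of $\hat P$ to $A_k$. Then

$$
b_k-\hat P=\frac1m\sum_i\mathbf 1[\tau_i\le k]\,(tB_i-1)\,\delta_{Z_i}.
$$

For $i\ne l$, split the event $\{\tau_i,\tau_l\le k\}$ into $\{\tau_l\le\tau_i\le k\}$ and $\{\tau_i<\tau_l\le k\}$. The first does not depend on $B_i$, and the second does not depend on $B_l$. The coefficients of distinct summands are therefore orthogonal. As $\mathbb E(tB_i-1)^2\le t$, every fixed scalar or vector function $\chi$ with $\|\chi\|\le1$ satisfies

$$
\mathbb E\|(b_k-\hat P)\chi\|^2\le H/m^2 . \tag{2}
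$$

**Synthetic error.** The Gaussian noise is centered, so

$$
\sum_k\mathbb E\|\Delta_k\|^2=\sum_k\mathbb E\langle y_k,\hat P\psi_k\rangle=\mathbb E\,\hat PR_{T+1}\le\frac{\sqrt{8V}}m\sum_i\mathbb EX(Z_i).
$$

A score exceeds the retirement threshold by at most one increment. Both $\|\Delta_k\|$ and $\|\psi_k(z)\|$ are at most $2$, so

$$
\mathbb E\max_k|\langle y_k,\psi_k(z)\rangle|\le\sqrt{T(16+4\sigma^2)}\le\sqrt{2V}.
$$

Consequently $\mathbb EX(z)\le\mathbb E\min\{X(z),t\sqrt\rho\}+\frac12$. Using $\sqrt{8V}/T=8/(m\sqrt\rho)$ and $1/(2\sqrt\rho)\le8$, we get

$$
\frac1T\sum_k\mathbb E\|\Delta_k\|^2\le\frac{64H}{m^2}. \tag{3}
$$

**Combining the errors.** Write $c_k=(1-t|J_k|/m)_+$. Then

$$
(b_k-a_k)\phi_k=\Delta_k+(\hat P(A_k)-c_k)\,q_k\phi_k,
\qquad|\hat P(A_k)-c_k|\le|(b_k-\hat P)(\mathcal Z)| .
$$

Apply (1) to the pairs $(a_k,b_k)$ and $(\hat P,b_k)$:

$$
\lambda\|\theta(a_k)-\theta(\hat P)\|\le\|\Delta_k\|+|(b_k-\hat P)(\mathcal Z)|+\|(b_k-\hat P)\phi_{\hat P}\| .
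$$

The function $\phi_{\hat P}$ depends on neither the coins nor the noise, so (2) applies to both of the last two terms. Squaring, averaging over $k$ and using (3) gives

$$
\lambda^2\,\mathbb E\|u-\theta(\hat P)\|^2\le3(64+1+1)H/m^2\le 200H/m^2.\qquad∎
$$

### C.2 Proof of Lemma 7.2

Condition on $h$, the coins, the other examples, the auxiliary variables, and both values of the $i$-th example. Since $B_i=0$, the index $i$ never enters $J_k$. By induction, $R_k$, $a_k$ and $\psi_k$ are the same functions of $y_1,\dots,y_{k-1}$ in both runs.

All values of $\psi_k$, including zero, lie in the unit ball centered at $-q_k\phi_k$. Replacing $Z_i$ therefore moves $\Delta_k$ by at most $2/m$. Lemma A.2 gives $\mathbb E_{P'}(dP/dP')^\alpha\le e^{\alpha(\alpha-1)\rho}$. Hölder's inequality proves the conditional version of the claim, and Jensen's inequality removes the conditioning. ∎

### C.3 Proof of Lemma 7.3

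First fix $h$, the batch and the coins. Define

$$
\Phi_k(r)=\int e^{\eta r-\eta^2v(k-1)}\,\gamma(d\eta).
$$

We claim that $\sum_z\pi(z)\Phi_k(R_k(z))$ is a supermartingale. Put $x(z)=\langle\Delta_k,\psi_k(z)\rangle\in[-4,4]$. Given the past, and for $\eta\ge0$,

$$
\mathbb Ee^{\eta\langle y_k,\psi_k(z)\rangle-\eta^2v}\le e^{\eta x(z)-8\eta^2}\le1+\frac{x(z)}4\,e^{-8\eta^2}\sinh(4\eta).
$$

The first inequality uses $v\ge2\sigma^2+8$. The second uses convexity of $x\mapsto e^{\eta x}$ on $[-4,4]$, together with $\cosh(4\eta)\le e^{8\eta^2}$.

The expected increase of the potential is therefore at most $\frac14\sum_z\pi(z)\omega_k(R_k(z))x(z)$. Since $x$ vanishes outside $A_k$, this is a multiple of $\langle\Delta_k,q_k\psi_k\rangle=0$. The claim follows.

The potential starts at $1$. For $r\ge0$, completing the square gives

$$
\Phi_{T+1}(r)=\frac{\int_0^\infty e^{\eta r-2V\eta^2}\,d\eta}{\int_0^\infty e^{-V\eta^2}\,d\eta}\ge\frac{e^{r^2/(8V)}}{\sqrt2}.
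$$

Hence

$$
\mathbb E\sum_z\pi(z)e^{X(z)^2}\le1+\sqrt2\le3 . \tag{4}
$$

Now let the batch be random. Since $X(Z_i)$ does not depend on $B_i$, we may set $B_i=0$. Apply Lemma 7.2 with $\alpha=2$, $O=X$ and $G(X,z)=e^{(X(z)^2-s(z))/2}$. The function $X'$ is independent of $Z_i$, and $\mathcal D(z)e^{-s(z)}\le\pi(z)$. Thus (4) gives $\mathbb EG(X',Z_i)^2\le3$, and so $\mathbb Ee^{Y_i/2}\le\sqrt3\,e^\rho$. ∎

### C.4 Proof of Theorem 4.2

Take $c=c_0/540000$ and $C\ge50/c$.

#### C.4.1 Accuracy Analysis

Let $\mathcal D$ be arbitrary. By (1), replacing one example of batch $j$ moves $\bar\theta_j$ by at most $2/(\lambda_jm_j)$. Replace-one stability [BE02] bounds the expected generalization gap of $f_0$ by the same quantity. Hence, for any $w\in\Theta$ determined by the earlier stages,

$$
\mathbb EF(\bar\theta_j)-\mathbb EF(w)\le\frac{\lambda_j}2\,\mathbb E\|w-u_{j-1}\|^2+\frac2{\lambda_jm_j}. \tag{5}
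$$

For $j=1$, take $w$ to be a minimizer of $F$. The first term on the right is then at most $\epsilon/2$ for CLB, and it is absent for CSL.

For $j\ge2$, take $w=\bar\theta_{j-1}$. The selection rule always ensures

$$
\|u_j-\bar\theta_j\|^2\le\frac{4^{j+1}c_0}{N\lambda_j^2}.
$$

So the first terms in (5), summed over $j\ge2$, total at most $128c_0/(N\lambda_1)$. The second terms, summed over all $j$, total at most $11/(n\lambda_1)$.

Finally, $F$ is $2$-Lipschitz and $4^\ell\ge n^2/4$, so $F(u_\ell)-F(\bar\theta_\ell)\le64/(n\lambda_1)$. Since $1/(N\lambda_1)\le4\epsilon$, telescoping gives

$$
\mathbb EF(\hat\theta)-\min_\Theta F\le\frac\epsilon2+4\epsilon\Big(128c_0+\frac{75N}n\Big)\le\epsilon .
$$

#### C.4.2 Recall Analysis

We may assume $M\le N/c^2$. Indeed, $\Psi_{\mathcal D}(N/c^2)\le c$ always holds, and both conclusions weaken as $M$ grows.

Put $t_0=n/\sqrt{NM}$, so that $50\le t_0\le n$. Let $t_*$ be the power of two in $[t_0,2t_0)$, which is one of the learner's levels. Let $L=\ell(\ell+1)$ be the number of runs per batch. Let $\mathcal F_j$ be generated by batches $1,\dots,j$ and by all runs on the earlier batches.

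**Step 1: scores are bounded by surprisals.** Fix an example $i$ of batch $j$ and a run on that batch. By Lemma 7.3 and Markov's inequality, each of the bounds

$$
Y_i\le6\Lambda,\qquad\mathbb E[e^{Y_i/2}\mid\mathcal F_j]\le e^{3\Lambda} \tag{6}
$$

fails with probability at most $2e^{\rho-3\Lambda}\le2/n^2$. Thus (6) holds for all examples and runs with probability $1-O(L/n)$.

By Jensen's inequality, the second bound gives $\mathbb E[X(Z_i)^2\mid\mathcal F_j]\le s(Z_i)+6\Lambda$. At level $t_*$, the quantity $H$ of Lemma 7.1 is then at most $36S_j$, where

$$
S_j=\sum_{i\in\text{batch }j}\Big(1+\min\big\{\sqrt{s(Z_i)/\Lambda},\ t_*\big\}\Big).
$$

**Step 2: every selected run has level at least $t_*$.** The summands of $S_j$ are independent and lie in $[0,4t_0]$. Their mean is at most $1+2(n/N)\Psi_{\mathcal D}(M)\le3cn/N$. Our choice of $c$ gives $6\,\mathbb ES_j\le\beta_j/30000$. Moreover,

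$$
\beta_j/t_0=c_0\,2^{-j/4}\,n\sqrt{M/N}\ge c_0\,n^{1/4}.
$$

By Lemma A.3, $S_j\le\beta_j/30000$ for all $j$, except with probability $\ell e^{-\Omega(n^{1/4})}$.

For batch $j$, this bound and the second bound in (6) are $\mathcal F_j$-measurable, and together they give $H\le\beta_j/800$. Given $\mathcal F_j$, Lemma 7.1 and Markov's inequality then show that each run at level $t_*$ is admissible with probability at least $1/2$. These runs are conditionally independent, so all $\ell$ of them fail with probability at most $2/n$.

Therefore, with probability $1-O(L/n)$, (6) holds and every batch selects a run of level at least $t_*$. The selected runs then expose at most

$$
\sum_j\beta_j/t_*^2\le6c_0M<M
$$

examples. By (6) and $t_0\ge50$, each exposed example satisfies

$$
s(Z_i)\ge t_*^2\rho-6\Lambda\ge\frac{t_0^2\Lambda}{400}=\frac{s_\star N}{400M}.
$$

**Step 3: a sound adversary accuses only exposed examples.** Let $\mathrm{fp}(\theta)=\mathcal D\{z:\mathcal Q(\theta,z,\mathcal D)=1\}$ and $\xi'=\sqrt\xi/n$. If $\mathrm{fp}(\hat\theta)>\xi'$, then one of $n$ fresh examples is accused with conditional probability at least $1-e^{-\sqrt\xi}\ge\sqrt\xi/2$. Soundness therefore implies

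$$
\mathbb P\big(\mathrm{fp}(\hat\theta)>\xi'\big)\le2\sqrt\xi .
$$

Define $G(\theta,z)=\mathcal Q(\theta,z,\mathcal D)\,\mathbf 1[\mathrm{fp}(\theta)\le\xi']$. Then $\mathbb E_{Z\sim\mathcal D}G(\theta,Z)\le\xi'$ for every $\theta$.

Fix an example $i$ of batch $j$ and a run $r$ on that batch. Consider a modified learner that sets $B_i=0$ in run $r$ and always selects run $r$ for batch $j$. It otherwise uses the same data and randomness. Call its output $\hat\theta^{i,r}$.

If the true learner selects $r$ and that run does not expose $i$, then $\hat\theta=\hat\theta^{i,r}$. Moreover, later stages see batch $j$ only through $u_j$. So $\hat\theta^{i,r}$ depends on $Z_i$ only through the vectors $y_k$ of run $r$. Lemma 7.2 with $\alpha=12$ gives

$$
\mathbb E\,G(\hat\theta^{i,r},Z_i)\le e^{11\rho}(\xi')^{11/12}.
$$

Sum over the at most $nL$ pairs $(i,r)$. Since $n\le1/\xi$, we have $e^{11\rho}\le\xi^{-1/8}$, and the sum is at most

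$$
L\,n^{1/12}\,\xi^{11/24-1/8}\le L\,\xi^{1/4}.
$$

Thus, outside an event of probability $O(L/n)+2\sqrt\xi+L\xi^{1/4}=O(n^{-1/4}\log^2n)$, every accused example in a batch was exposed by that batch's selected run.

Examples that belong to no batch are independent of $\hat\theta$. By soundness, the probability that any of them is accused is at most $\xi$. Step 2 now gives both conclusions of the theorem. ∎
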